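\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{Signal-Adaptive Trading with Temporary and Exponentially Decaying Price Impact: A Short Proof of the Feedback Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the liquidation problem of Neuman and Vo\ss, in which a trader faces linear temporary and exponentially decaying transient price impact and observes a signal with square integrable total variation. They obtained the optimal trading rate by solving four coupled forward-backward SDEs and diagonalizing the coefficient matrix, under the assumption that a certain determinant does not vanish. We give a short, self-contained proof of the same formula which needs no stochastic integration and no eigenvalues. It also removes the assumption: the determinant is nonzero because an optimal strategy exists for every initial state. The formula therefore holds whenever the temporary impact is positive and the transient impact, resilience and inventory penalties are nonnegative.
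\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2010):] 93E20, 49N10, 91G80
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, transient price impact, predictive signals, linear-quadratic control
\end{description}

\section{Introduction}

A trader who sells a large position pushes the price against herself. Part of this effect disappears as soon as she stops trading, as in Almgren and Chriss~\cite{AC}, and part of it fades gradually, as in Obizhaeva and Wang~\cite{OW}. Slow trading reduces both costs but prolongs her exposure to the market. If she can also forecast price moves, her schedule should respond to the forecast as it evolves.

For temporary impact, Markovian signals were treated by Cartea and Jaimungal~\cite{CJ} and by Lehalle and Neuman~\cite{LN}, and general finite-variation signals by Belak et al.~\cite{BMO}. For purely transient impact, Lorenz and Schied~\cite{LS} found the optimal adapted strategy under an absolutely continuous drift and without risk aversion. Neuman and Vo\ss~\cite{NV} combined both kinds of impact, following G\^arleanu and Pedersen~\cite{GP}, with a general signal and inventory penalties. Their main result, Theorem~3.2 in~\cite{NV}, gives the optimal rate as an affine function of the inventory and the price distortion. Its coefficients are built from the exponential of a $4\times4$ matrix~$L$.

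The proof in~\cite{NV} shows that optimality is equivalent to a system of forward-backward SDEs, solves that system, and checks admissibility by Gronwall's lemma. The formula has three denominators. To control two of them, the authors diagonalize $L$, write out the coefficients in hyperbolic functions and estimate the terms one by one. That the third does not vanish is their Assumption~3.1, which they test numerically and regard as apparently intractable in general; see~\cite[Remark~3.4]{NV}.

The present paper gives a short proof of this theorem and shows that the assumption always holds. Our argument rests on three observations.
\begin{enumerate}
\item The Riesz representation theorem supplies an admissible optimizer at the outset. Its first order condition can be integrated path by path, and conditional expectations are taken afterwards. There is no backward SDE to solve and no candidate to verify.
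\item Since an optimizer exists for every initial state, the first two columns of a certain $2\times4$ matrix of rank two lie in the span of the last two. The last two are therefore independent, which is exactly Assumption~3.1 of~\cite{NV}.
\item After the sign of the inventory is reversed, $L$ has nonnegative off-diagonal entries. The bounds on the other two denominators can then be read off from the exponential series.
\end{enumerate}

Our proof keeps several ingredients of earlier work. The use of a first order condition follows Bank et al.~\cite{BSV}. Transporting the terminal condition with the matrix exponential is the method of~\cite{BMO}. The matrix $L$, the auxiliary variable $Z$ and the final elimination come from~\cite{NV}. The principles behind the second and third observations are classical: see Ma and Yong~\cite[Chapter~2]{MY} for the link between solvability of linear forward-backward systems and blocks of the matrix exponential, and Berman and Plemmons~\cite{BP} for matrices with nonnegative off-diagonal entries. We prove what we need of both.

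Our result also relates to later work on general decay kernels. Abi Jaber and Neuman~\cite{AN} solve the liquidation problem through an operator-valued Riccati equation and an $L^2$-valued backward SDE. Abi Jaber et al.~\cite{ANV} give a more direct derivation through stochastic Fredholm equations, where the first order condition is likewise conditioned at a fixed time. These results cover far more kernels than ours, and they already yield an optimal strategy without the assumption of~\cite{NV}. They express it through inverses of integral operators, however, and a further argument is needed to reach the matrix formula. To our knowledge, that formula has not previously been proved without the assumption.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the result. Two special cases are worked out in Section~\ref{sec:illustration}. Section~\ref{sec:proof} contains the proofs.

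\section{Model setup and problem formulation} \label{sec:setup}

We use the model and notation of~\cite{NV}. Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ with the usual conditions, and write $\E_t$ for conditional expectation given $\mathcal F_t$. The unaffected price is a special semimartingale $P=\bar M+A$. Here $\bar M$ is a local martingale and the signal $A$ is a predictable c\`adl\`ag process of finite variation with $A_0=0$. We assume that
\begin{equation} \label{ass:P}
\E[\langle\bar M\rangle_T]+\E\bigg[\Big(\int_0^T|dA_s|\Big)^2\bigg]<\infty .
\end{equation}
In particular, $\bar M-\bar M_0$ is a square integrable martingale. We also take $P_0$ to be integrable, as is implicit in~\cite{NV}, so that the objective below is finite. Stieltjes integrals $\int_t^T$ extend over $(t,T]$.

The parameters of the model satisfy
\begin{equation} \label{ass:par}
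\lambda>0,\qquad \kappa,\gamma,\rho,\phi,\varrho\ge0,\qquad x,y\in\R .
\end{equation}
This includes the setting of~\cite{NV}, where all of them are positive.

The trader selects a selling rate $u$ from the Hilbert space $\mathcal A$ of progressively measurable processes with $\|u\|^2\triangleq\E[\int_0^Tu_t^2\,dt]<\infty$. Rates which agree $d\mathbb P\otimes dt$-a.e.\ are identified. Her inventory and the price distortion are
\begin{equation} \label{def:XY}
X^u_t\triangleq x-\int_0^tu_s\,ds,\qquad
Y^u_t\triangleq e^{-\rho t}y+\gamma\int_0^te^{-\rho(t-s)}u_s\,ds .
\end{equation}
She sells at the price $P_t-\lambda u_t-\kappa Y^u_t$ and values her remaining shares at $P_T$. With penalties on running and terminal inventory, her objective is
\begin{equation} \label{def:J}
J(u)\triangleq\E\bigg[\int_0^T(P_t-\lambda u_t-\kappa Y^u_t)u_t\,dt+X^u_TP_T-\phi\int_0^T(X^u_t)^2dt-\varrho(X^u_T)^2\bigg],
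\end{equation}
and the problem is
\begin{equation} \label{def:problem}
J(u)\to\max_{u\in\mathcal A}.
\end{equation}

\section{Main result} \label{sec:main}

Set
\[
L\triangleq\begin{pmatrix}
0&0&-1&0\\
0&-\rho&\gamma&0\\
-\phi/\lambda&\kappa\rho/(2\lambda)&0&\rho/(2\lambda)\\
0&0&\kappa\gamma&\rho
\end{pmatrix},
\qquad
C\triangleq\begin{pmatrix}
\varrho/\lambda&-\kappa/(2\lambda)&-1&0\\
0&0&0&1
\end{pmatrix}.
\]
For $t\ge0$ let $S(t)\triangleq e^{Lt}$, and define $G_1,\dots,G_4$ as the entries in the first row of
\begin{equation} \label{def:Gamma}
\Gamma(t)\triangleq CS(t)=\begin{pmatrix}
G_1(t)&G_2(t)&G_3(t)&G_4(t)\\
S_{4,1}(t)&S_{4,2}(t)&S_{4,3}(t)&S_{4,4}(t)
\end{pmatrix}.
\end{equation}
Part (ii) of the following lemma is the condition assumed in~\cite{NV}.

\begin{lemma} \label{lem:denominators}
Under~\eqref{ass:par}, we have for every $t\ge0$:
\begin{itemize}
\item[(i)] $G_3(t)\le-1$ and $S_{4,4}(t)\ge1$;
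\item[(ii)] $G_3(t)S_{4,4}(t)\ne G_4(t)S_{4,3}(t)$.
\end{itemize}
\end{lemma}

The lemma is proved in Section~\ref{subsec:matrix}. It shows that the functions
\begin{equation} \label{def:v}
\begin{aligned}
v_0&\triangleq\Big(1-\frac{G_4}{G_3}\frac{S_{4,3}}{S_{4,4}}\Big)^{-1},&\qquad
v_1&\triangleq\frac{G_4}{G_3}\frac{S_{4,1}}{S_{4,4}}-\frac{G_1}{G_3},\\
v_2&\triangleq\frac{G_4}{G_3}\frac{S_{4,2}}{S_{4,4}}-\frac{G_2}{G_3},&
v_3&\triangleq\frac{G_4}{G_3}
\end{aligned}
\end{equation}
are well defined and continuous on $[0,\infty)$.

\begin{theorem} \label{thm:main}
Under~\eqref{ass:P} and~\eqref{ass:par}, problem~\eqref{def:problem} has a unique solution $\hat u\in\mathcal A$. It has a c\`adl\`ag version which satisfies, almost surely for all $t\in[0,T]$,
\begin{equation} \label{eq:feedback}
\hat u_t=v_0(T-t)\Big(v_1(T-t)X^{\hat u}_t+v_2(T-t)Y^{\hat u}_t+\frac{H_t}{2\lambda}\Big),
\end{equation}
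where $H$ is the c\`adl\`ag version of
\begin{equation} \label{def:H}
H_t\triangleq v_3(T-t)\,\E_t\bigg[\int_t^T\frac{S_{4,3}(T-s)}{S_{4,4}(T-t)}\,dA_s\bigg]-\E_t\bigg[\int_t^T\frac{G_3(T-s)}{G_3(T-t)}\,dA_s\bigg].
\end{equation}
\end{theorem}

The feedback rule also determines the strategy. To see this, put $b\triangleq(-1,\gamma)^\top$ and
\[
B(t)\triangleq v_0(T-t)\,b\,\big(v_1(T-t),\,v_2(T-t)\big)-\diag(0,\rho)\in\R^{2\times2}.
\]

\begin{corollary} \label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\Phi$ solve $\dot\Phi=B\Phi$ with $\Phi(0)=I$. Then $\hat u$ is the only element of $\mathcal A$ which obeys the rule~\eqref{eq:feedback}, and
\begin{equation} \label{eq:state}
\begin{pmatrix}X^{\hat u}_t\\Y^{\hat u}_t\end{pmatrix}
=\Phi(t)\bigg(\begin{pmatrix}x\\y\end{pmatrix}+\frac1{2\lambda}\int_0^tv_0(T-s)H_s\,\Phi(s)^{-1}b\,ds\bigg).
\end{equation}
\end{corollary}

Both statements are proved in Section~\ref{subsec:main}. They are Theorem~3.2 and Corollary~3.3 of~\cite{NV}, with Assumption~3.1 of that paper removed and with the wider parameter range~\eqref{ass:par}.

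\section{Illustration} \label{sec:illustration}

Consider first the signal used in~\cite{LN,NV}. Let $A_t=\int_0^tI_s\,ds$, where $dI_t=-\beta I_t\,dt+\sigma\,dW_t$ for a Brownian motion $W$, constants $\beta,\sigma>0$ and a deterministic $I_0$. Since $\E_t[I_s]=e^{-\beta(s-t)}I_t$ for $s\ge t$, the signal term in~\eqref{eq:feedback} becomes
\[
H_t=I_t\int_t^Te^{-\beta(s-t)}\bigg(v_3(T-t)\frac{S_{4,3}(T-s)}{S_{4,4}(T-t)}-\frac{G_3(T-s)}{G_3(T-t)}\bigg)ds .
\]
Hence Corollary~4.1 of~\cite{NV} is valid throughout~\eqref{ass:par}, with no numerical check of the parameters.

Next, take a general signal, $\kappa=0$ and $\phi>0$. Let $\nu\triangleq\sqrt{\phi/\lambda}$ and $g(t)\triangleq\cosh(\nu t)+\frac{\varrho}{\lambda\nu}\sinh(\nu t)$. The equation $\dot\Gamma=\Gamma L$, $\Gamma(0)=C$ gives $(G_1,G_2,G_3)=(g',0,-g)$ and $S_{4,1}=S_{4,2}=S_{4,3}=0$. Thus~\eqref{eq:feedback} reads
\[
\hat u_t=\frac{g'(T-t)}{g(T-t)}X^{\hat u}_t-\frac1{2\lambda}\E_t\bigg[\int_t^T\frac{g(T-s)}{g(T-t)}\,dA_s\bigg].
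\]
This is the rate of~\cite[Theorem~3.1]{BMO}, obtained here without passing to a limit in~$\kappa$.

\section{Proofs} \label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{subsec:main}

We begin with two lemmas, neither of which uses Lemma~\ref{lem:denominators}. For $u\in\mathcal A$ define, path by path,
\begin{align}
Z^u_t&\triangleq-\kappa\gamma\int_t^Te^{-\rho(s-t)}u_s\,ds,\label{def:Z}\\
U^u_t&\triangleq\frac1{2\lambda}\Big(A_t-A_T-\kappa Y^u_t+Z^u_t+2\phi\int_t^TX^u_s\,ds+2\varrho X^u_T\Big).\label{def:U}
\end{align}
These processes have finite variation but are in general not adapted. By~\eqref{ass:P} and the Cauchy--Schwarz inequality, the suprema over $[0,T]$ of $|X^u|$, $|Y^u|$, $|Z^u|$ and $|U^u|$ are square integrable. This justifies each use of Fubini's theorem below.

\begin{lemma} \label{lem:foc}
The functional $J$ has a unique maximizer $\hat u\in\mathcal A$. It has a c\`adl\`ag version such that $\hat u_t=\E_t[U^{\hat u}_t]$ a.s.\ for every $t\in[0,T]$.
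\end{lemma}

\begin{proof}
Since $X^u_TP_T=xP_T-\int_0^Tu_tP_T\,dt$ and $\E_t[\bar M_T-\bar M_t]=0$, we have
\[
J(u)=x\E[P_T]+\E\bigg[\int_0^T\Big((A_t-A_T-\lambda u_t-\kappa Y^u_t)u_t-\phi(X^u_t)^2\Big)dt-\varrho(X^u_T)^2\bigg].
\]
For $\alpha\in\mathcal A$ put $\xi_t\triangleq\int_0^t\alpha_s\,ds$ and $\eta_t\triangleq\int_0^te^{-\rho(t-s)}\alpha_s\,ds$. Then $X^{u+\alpha}=X^u-\xi$ and $Y^{u+\alpha}=Y^u+\gamma\eta$. By Fubini's theorem,
\[
-\kappa\gamma\int_0^Tu_t\eta_t\,dt=\int_0^T\alpha_tZ^u_t\,dt,\qquad
\int_0^TX^u_t\xi_t\,dt=\int_0^T\alpha_t\int_t^TX^u_s\,ds\,dt .
\]
Expanding the products in $J(u+\alpha)$ therefore gives
\begin{equation} \label{eq:expansion}
J(u+\alpha)=J(u)+2\lambda\,\E\bigg[\int_0^T\alpha_t(U^u_t-u_t)\,dt\bigg]-Q(\alpha),
\end{equation}
where
\[
Q(\alpha)\triangleq\E\bigg[\int_0^T\big(\lambda\alpha_t^2+\kappa\gamma\,\alpha_t\eta_t+\phi\xi_t^2\big)dt+\varrho\xi_T^2\bigg].
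\]

As $\alpha=\dot\eta+\rho\eta$, we have $\int_0^T\alpha_t\eta_t\,dt=\frac12\eta_T^2+\rho\int_0^T\eta_t^2\,dt\ge0$. Together with the Cauchy--Schwarz inequality, this yields $\lambda\|\alpha\|^2\le Q(\alpha)\le c\|\alpha\|^2$ for some constant~$c$. So $\mathcal A$ is also a Hilbert space under the symmetric bilinear form $\langle\cdot,\cdot\rangle_Q$ associated with~$Q$. For $u=0$, the middle term of~\eqref{eq:expansion} is a bounded linear functional of $\alpha$. By the Riesz representation theorem it equals $2\langle\hat u,\alpha\rangle_Q$ for some $\hat u\in\mathcal A$. Hence $J(\alpha)=J(0)+Q(\hat u)-Q(\alpha-\hat u)$, or equivalently
\[
J(\hat u+\alpha)=J(\hat u)-Q(\alpha)\qquad(\alpha\in\mathcal A).
\]
Thus $\hat u$ is the unique maximizer. Comparison with~\eqref{eq:expansion} shows that
\begin{equation} \label{eq:foc}
\E\bigg[\int_0^T\alpha_t(U^{\hat u}_t-\hat u_t)\,dt\bigg]=0\qquad(\alpha\in\mathcal A).
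\end{equation}

Writing $\int_t^T=\int_0^T-\int_0^t$ in~\eqref{def:Z} and~\eqref{def:U}, we see that $U^{\hat u}_t$ is an adapted c\`adl\`ag process plus $\chi_1+e^{\rho t}\chi_2$, with square integrable random variables $\chi_1,\chi_2$. Martingales have c\`adl\`ag versions, so $\bar U_t\triangleq\E_t[U^{\hat u}_t]$ has one too, and $\bar U\in\mathcal A$ by Jensen's inequality. By the tower property we may replace $U^{\hat u}$ with $\bar U$ in~\eqref{eq:foc}. The choice $\alpha=\bar U-\hat u$ then gives $\hat u=\bar U$ in $\mathcal A$. We take $\bar U$ as our version of $\hat u$, which leaves $U^{\hat u}$ unchanged.
\end{proof}

From now on we work with this version and omit the superscript $\hat u$. Let $e_3\triangleq(0,0,1,0)^\top$.

\begin{lemma} \label{lem:identity}
For every $t\in[0,T]$, almost surely,
\begin{equation} \label{eq:identity}
\Gamma(T-t)\big(X_t,\,Y_t,\,\hat u_t,\,\E_t[Z_t]\big)^\top=-\frac1{2\lambda}\,\E_t\bigg[\int_t^T\Gamma(T-s)e_3\,dA_s\bigg].
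\end{equation}
\end{lemma}

\begin{proof}
Differentiating~\eqref{def:XY}, \eqref{def:Z} and~\eqref{def:U} along each path gives
\begin{align*}
dX_s&=-\hat u_s\,ds,& 2\lambda\,dU_s&=(-2\phi X_s+\kappa\rho Y_s+\rho Z_s)\,ds+dA_s,\\
dY_s&=(-\rho Y_s+\gamma\hat u_s)\,ds,& dZ_s&=(\kappa\gamma\hat u_s+\rho Z_s)\,ds .
\end{align*}
Moreover, $2\lambda U_T=2\varrho X_T-\kappa Y_T$ and $Z_T=0$. In terms of $z\triangleq(X,Y,U,Z)^\top$, these relations say that
\[
dz_s=Lz_s\,ds+Le_3(\hat u_s-U_s)\,ds+\frac{e_3}{2\lambda}\,dA_s,\qquad Cz_T=0 .
\]
Since $\dot\Gamma=\Gamma L$ and $\Gamma(0)=C$, the product rule for Stieltjes integrals, applied to $s\mapsto\Gamma(T-s)z_s$, yields
\[
0=\Gamma(T-t)z_t+\int_t^T\Gamma(T-s)Le_3(\hat u_s-U_s)\,ds+\frac1{2\lambda}\int_t^T\Gamma(T-s)e_3\,dA_s .
\]
Now apply $\E_t$. By Lemma~\ref{lem:foc} and the tower property, $\E_t[\hat u_s-U_s]=0$ for all $s\ge t$. So the middle term vanishes, and $\E_t[z_t]=(X_t,Y_t,\hat u_t,\E_t[Z_t])^\top$.
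\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and uniqueness are part of Lemma~\ref{lem:foc}. In what follows, $G_j$, $S_{4,j}$ and $v_j$ are evaluated at $T-t$. By Lemma~\ref{lem:denominators}(i) we may multiply~\eqref{eq:identity} from the left by the row $(1/G_3,\,-v_3/S_{4,4})$. The term in $\E_t[Z_t]$ cancels, and by~\eqref{def:v} and~\eqref{def:H} we are left with
\[
-v_1X_t-v_2Y_t+\Big(1-\frac{G_4}{G_3}\frac{S_{4,3}}{S_{4,4}}\Big)\hat u_t=\frac{H_t}{2\lambda}.
\]
The coefficient of $\hat u_t$ is nonzero by Lemma~\ref{lem:denominators}(ii), so~\eqref{eq:feedback} holds a.s.\ for each~$t$. Writing $\int_t^T=\int_0^T-\int_0^t$ in~\eqref{def:H} shows that $H$ has a c\`adl\`ag version. Both sides of~\eqref{eq:feedback} are then c\`adl\`ag, so they agree a.s.\ for all $t$ simultaneously.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $u\in\mathcal A$ obeys the rule~\eqref{eq:feedback}, then $w\triangleq(X^u,Y^u)^\top$ solves $\dot w_t=B(t)w_t+v_0(T-t)H_t\,b/(2\lambda)$ with $w_0=(x,y)^\top$. For almost every path this linear ODE has a unique solution, given by the right-hand side of~\eqref{eq:state}. Hence $X^u=X^{\hat u}$ and $u=\hat u$.
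\end{proof}

\subsection{Properties of the matrix exponential} \label{subsec:matrix}

\begin{proof}[Proof of Lemma~\ref{lem:denominators}]
\emph{(i):} Let $\Sigma\triangleq\diag(-1,1,1,1)$. The only negative off-diagonal entries of $L$ are in its first row and column, and conjugation by $\Sigma$ reverses their sign. So $N\triangleq\Sigma L\Sigma+\rho I$ has nonnegative entries, and its diagonal part is $D\triangleq\diag(\rho,0,\rho,2\rho)$. Thus $N^k\ge D^k$ entrywise for all $k\ge0$. Summing the exponential series gives, entrywise,
\[
\Sigma S(t)\Sigma=e^{-\rho t}e^{Nt}\ge e^{-\rho t}e^{Dt}=\diag(1,e^{-\rho t},1,e^{\rho t}).
\]
In particular $S_{4,4}\ge1$, $S_{3,3}\ge1$, $S_{2,3}\ge0$ and $S_{1,3}\le0$. Therefore
\[
G_3=\frac{\varrho}{\lambda}S_{1,3}-\frac{\kappa}{2\lambda}S_{2,3}-S_{3,3}\le-1 .
\]

\emph{(ii):} By~\eqref{def:Gamma}, we must show that the last two columns of $\Gamma(\tau)$ are linearly independent for every $\tau\ge0$. This is clear for $\Gamma(0)=C$, so let $\tau>0$. Note that $\Gamma$ does not depend on $T$, $P$, $x$ or $y$. Apply Lemma~\ref{lem:identity} at $t=0$ to the problem with horizon $T=\tau$ and $P\equiv0$ on a one-point probability space. It shows that for every $(x,y)\in\R^2$ there are real numbers $\hat u_0$ and $Z_0$ with
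\[
\Gamma(\tau)(x,y,\hat u_0,Z_0)^\top=0 .
\]
Taking $(x,y)=(1,0)$ and $(x,y)=(0,1)$, we find that the first two columns of $\Gamma(\tau)$ lie in the span of the last two. But $\Gamma(\tau)=Ce^{L\tau}$ has rank two, because $C$ has rank two and $e^{L\tau}$ is invertible. Hence its last two columns are linearly independent.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} E.~Abi Jaber and E.~Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447, 2022.

\bibitem{ANV} E.~Abi Jaber, E.~Neuman, and M.~Vo\ss. Equilibrium in functional stochastic games with mean-field interaction. arXiv:2306.05433, 2023.

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk}, 3(2):5--39, 2001.

\bibitem{BSV} P.~Bank, H.~M. Soner, and M.~Vo\ss. Hedging with temporary price impact. \emph{Math. Financ. Econ.}, 11(2):215--239, 2017.

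\bibitem{BMO} C.~Belak, J.~Muhle-Karbe, and K.~Ou. Optimal trading with general signals and liquidation in target zone models. arXiv:1808.00515, 2018.

\bibitem{BP} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{CJ} \'A.~Cartea and S.~Jaimungal. Incorporating order-flow into optimal execution. \emph{Math. Financ. Econ.}, 10(3):339--364, 2016.

\bibitem{GP} N.~G\^arleanu and L.~H. Pedersen. Dynamic portfolio choice with frictions. \emph{J. Econom. Theory}, 165:487--516, 2016.

\bibitem{LN} C.-A. Lehalle and E.~Neuman. Incorporating signals into optimal trading. \emph{Finance Stoch.}, 23(2):275--311, 2019.

\bibitem{LS} C.~Lorenz and A.~Schied. Drift dependence of optimal trade execution strategies under transient price impact. \emph{Finance Stoch.}, 17(4):743--770, 2013.

\bibitem{MY} J.~Ma and J.~Yong. \emph{Forward-Backward Stochastic Differential Equations and Their Applications}. Lecture Notes in Mathematics 1702, Springer, 1999.

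\bibitem{NV} E.~Neuman and M.~Vo\ss. Optimal signal-adaptive trading with temporary and transient price impact. \emph{SIAM J. Financial Math.}, 13(2):551--575, 2022. Statement numbers refer to arXiv:2002.09549.

\bibitem{OW} A.~A. Obizhaeva and J.~Wang. Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets}, 16(1):1--32, 2013.

\end{thebibliography}

\end{document}
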